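# A note on kernels that separate the standard and the Parzen–Rosenblatt type density estimators for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For any $\alpha_1,\alpha_2\ge1$ we construct one positive real-analytic kernel for which the Parzen–Rosenblatt type estimator ($s=1$) and the standard estimator ($s=2$) of a continuous circular density, with deterministic bandwidth $h\to0$, are uniformly consistent if and only if $nh/\log n\to\infty$ and $nh^{\alpha_s}\to\infty$. Thus $nh^2\to\infty$ can be necessary for the first estimator while $nh/\log n\to\infty$ suffices for the second. For twice continuously differentiable densities, the two estimators nevertheless agree to first order in mean square. The kernels have unbounded variation.

KEYWORDS: circular data; density estimation; uniform consistency; four-corner Cantor set.

AMS 2020 SUBJECT CLASSIFICATIONS: 62G07, 62H11, 28A80

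## 1 Introduction

Let $X_1,X_2,\ldots$ be independent angles with a common density $f$ on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. The standard kernel estimator of $f$ (Hall, Watson, and Cabrera, 1987; Bai, Rao, and Zhao, 1988) is proportional to $\sum_{i\le n}L((1-\cos(\theta-X_i))/g^2)$. The Parzen–Rosenblatt (PR) type estimator of Tenreiro (2022, 2023) is proportional to $\sum_{i\le n}K((\theta-X_i)/h)$, the differences being reduced to $[-\pi,\pi[$. When $K(u)=L(u^2)$ and $h=\sqrt2g$, they differ only in how they measure distance. Let

$$\rho_1(x)=|x|,\qquad \rho_2(x)=2\sin(|x|/2),\qquad x\in[-\pi,\pi],$$

be the lengths of the arc and of the chord, extended periodically, so that $2\rho_1/\pi\le\rho_2\le\rho_1$. For $s=1,2$ and an even function $\varphi$, put

$$S_{n,s}\varphi(\theta)=\frac1{nh}\sum_{i=1}^n\varphi\Big(\frac{\rho_s(\theta-X_i)}h\Big),\qquad c_s(h)=\frac1h\int_{\mathbb T}K\Big(\frac{\rho_s(x)}h\Big)dx,\qquad f_{n,s}=\frac{S_{n,s}K}{c_s(h)}.$$

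Then $f_{n,1}$ is the PR-type estimator and $f_{n,2}$ is the standard one. Throughout, $f$ is continuous on $\mathbb T$, and $h=h_n\in\,]0,1]$ is a deterministic sequence tending to zero, not necessarily monotone. Weak and strong uniform consistency mean that $\|f_{n,s}-f\|_\infty\to0$ in probability and almost surely, respectively.

Tenreiro (2022) showed that the mean integrated squared errors of the two estimators have the same leading terms. For kernels of bounded variation, Tenreiro (2024, Section 4) proved that the PR-type estimator is weakly uniformly consistent if

$$nh^2\to\infty,\tag{1}$$

and strongly so under slightly stronger conditions. He pointed out that, for suitable kernels, the standard estimator needs only

$$nh/\log n\to\infty\tag{2}$$

(Bai et al., 1988, Theorem 2), and conjectured that the same is true of the PR-type estimator, again for suitable kernels.

The literature suggests that the choice of distance should be immaterial. Condition (2) is the classical threshold on the line (Bertrand-Retali, 1978; Devroye and Wagner, 1980; see also Einmahl and Mason, 2005). On manifolds, uniform consistency has been obtained with the geodesic distance (Henry and Rodriguez, 2009) and with the chordal distance (Wu and Wu, 2020). The last paper, which is the closest to ours, allows locally Riemann integrable kernels with integrable polynomial majorants. It also shows that composition with the chordal distance can destroy Riemann integrability, although the estimator in that example remains consistent. We know of no earlier example in which the choice between arc and chord decides uniform consistency while leaving the first-order mean square behaviour unchanged.

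The purpose of this note is to show that the gap between (1) and (2) can be real. There is a positive real-analytic kernel, with finite moments of all orders, for which (1) is necessary and sufficient for the uniform consistency of the PR-type estimator, and (2) is necessary and sufficient for that of the standard estimator. More generally, the two critical exponents can be prescribed independently. Hence neither estimator inherits its suitable kernels from the other. Our kernels have unbounded variation, so they contradict neither Tenreiro's theorem nor his conjecture for kernels of bounded variation.

Section 2 treats continuous positive kernels with an integrable monotone majorant, for which both thresholds are given by (2). In Section 3 we construct small sets into which a rotation can move many observations for one distance, but not for the other. In Section 4 we build kernels from these sets and show that the two estimators agree in mean square. The main results, Theorems 2 and 3, are proved in Section 5, and Section 6 concludes.

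## 2 Kernels with an integrable majorant

The next two lemmas are circular versions of classical facts (see Devroye and Wagner, 1980, and Bai et al., 1988). We prove them in the form needed later. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 1.** *Let $\varphi$ be even and continuous with $|\varphi(u)|\le\Psi(|u|)$, where $\Psi$ is bounded, nonincreasing and integrable on $[0,\infty[$. Under (2), $\|S_{n,s}\varphi-f\int_{\mathbb R}\varphi\|_\infty\to0$ a.s. for $s=1,2$.*

*Proof:* Let $N_n(I)$ be the number of $i\le n$ with $X_i\in I$. Fix $\tau,\epsilon>0$ and divide $\mathbb T$ into $\lceil2\pi/(\tau h)\rceil=O(n)$ equal cells. By Bernstein's inequality, each cell $I$ satisfies $P(|N_n(I)-n\int_If|>\epsilon nh)\le2e^{-cnh}$, with $c=c(\tau,\epsilon,f)>0$. Apply the Borel–Cantelli lemma, enclose an arbitrary arc between unions of cells, and let $\epsilon\to0$ and then $\tau\to0$. For every $t>0$ this gives

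$$\sup_{|I|\le th}\Big|N_n(I)-n\int_If\Big|=o(nh)\quad a.s.,$$

the supremum being over arcs. The set $\{\rho_s\le th\}$ is an arc centred at $0$ of length $2th(1+o(1))$. So the conclusion holds for finite linear combinations of the functions $\mathbb 1_{[-t,t]}$.

It also follows that, a.s. for large $n$, $N_n(I)\le bn|I|$ for all arcs with $|I|\ge h$, where $b=\|f\|_\infty+1$. Then $S_{n,s}\mathbb 1_{[-t,t]}\le\pi bt$ for all $t\ge1$. Given $T\ge1$, choose a linear combination $\varphi^*$ as above with

$$|\varphi-\varphi^*|(u)\le\Psi_T(u):=T^{-2}\mathbb 1_{[-T,T]}(u)+\Psi(\max(|u|,T)).$$

Integrating over the level sets of $\Psi_T$, we get $S_{n,s}\Psi_T\le(\pi b/2)\int_{\mathbb R}\Psi_T$. The last integral tends to zero as $T\to\infty$. ■

**Lemma 2.** *Let $K$ be positive, even, bounded, continuous and integrable, and suppose that $c_s(h)\to\kappa:=\int_{\mathbb R}K$. If $f_{n,s}$ is weakly uniformly consistent, then (2) holds.*

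*Proof:* The hypothesis means that $\|S_{n,s}K-\kappa f\|_\infty\to0$ in probability. If (2) fails, pass to a subsequence on which $nh\le C\log n$ and $nh\to\lambda\in[0,\infty]$. The case $\lambda=0$ is impossible, because $S_{n,s}K(X_1)\ge K(0)/(nh)$.

Fix an arc on which $f\ge a>0$. For fixed $T\ge1$ it contains $m\ge c/h$ disjoint arcs $\{x:\rho_s(\theta_l-x)\le Th\}$. Put

$$Y_l=S_{n,s}(K\mathbb 1_{[-T,T]})(\theta_l)\le S_{n,s}K(\theta_l).$$

The contribution of one observation to $(Y_1,\ldots,Y_m)$ is a nonnegative vector with at most one nonzero entry. Such a vector is negatively associated, since nondecreasing functions of disjoint sets of entries, normalized to vanish at the origin, are nonnegative and have product zero. Independent sums preserve negative association, and therefore $P(Y_l\le y_l\text{ for all }l)\le\prod_lP(Y_l\le y_l)$ (Joag-Dev and Proschan, 1983). To reach a contradiction it suffices to find $T$ and $\epsilon>0$ such that

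$$m\min_lP\big(Y_l>\kappa f(\theta_l)+\epsilon\big)\to\infty.\tag{3}$$

If $0<\lambda<\infty$, take $T=\epsilon=1$. By the Poisson limit theorem, the number of observations in each arc exceeds any fixed integer with probability bounded away from zero. This gives (3).

If $\lambda=\infty$, let $\delta=(4C\|f\|_\infty)^{-1/2}$ and $\epsilon=(a\delta/4)\int_{-1}^1K$, and choose $T$ with $\int_{|u|>T}K\le(\delta/2)\int_{-1}^1K$. Let $I_l=[\theta_l-h,\theta_l+h]$ and $p_l=\int_{I_l}f$. Let $P_l$ be the law of a sample from the density $f(1+\delta\mathbb 1_{I_l})/(1+\delta p_l)$. Under $P_l$, uniformly in $l$, the variance of $Y_l$ is $O(1/(nh))$ and its mean is

$$f(\theta_l)\Big(\int_{-T}^TK+\delta\int_{-1}^1K\Big)+o(1)\ge\kappa f(\theta_l)+2\epsilon+o(1).$$

So the event in (3) has $P_l$-probability at least $1/2$ for large $n$. Moreover, $\mathrm E(dP_l/dP)^2\le(1+\delta^2p_l)^n\le\sqrt n$. By the Cauchy–Schwarz inequality, the event has $P$-probability at least $1/(4\sqrt n)$. As $m\ge cn/(C\log n)$, (3) follows. ■

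If a positive, even and continuous $K$ has a majorant as in Lemma 1, then $c_s(h)\to\kappa$ by dominated convergence. For such kernels, both estimators are therefore uniformly consistent exactly when (2) holds.

## 3 Arcs and chords

For a compact set $A\subset\,]0,\infty[$, $h\in\,]0,1]$ and $k\ge2$, define the compact sets

$$B_s(A,h)=\{x\in\mathbb T:\rho_s(x)/h\in A\},$$

$$W_{s,k}(A,h)=\{(x_1,\ldots,x_k)\in\mathbb T^k:\text{ for some }\theta,\ \theta-x_i\in B_s(A,h)\text{ for all }i\}.$$

For $m\ge2$, we call $A$ *$(s,m)$-thin* if

$$|W_{s,k}(A,h)|\le(100h)^k\tag{4}$$

for all $h\in\,]0,1]$ and all integers $k\ge\max(m,\log(1/h))$. The following lemma gives two ways of checking this. We write $B-B=\{x-y:x,y\in B\}$.

**Lemma 3.** *a) If $|B_s(A,h)-B_s(A,h)|\le h$, then (4) holds for this $h$ and all $k\ge\max(2,\log(1/h))$.*

*b) Let $A\subset[1,R']$ be a union of at most $N$ compact intervals, and put $\delta=6\sqrt{R'|A|}$. Then $|B_s(A,h)|\le\delta h$ for $s=1,2$. If $\delta\le1$ and $N\delta^{m-1}\le1$, then $A$ is both $(1,m)$-thin and $(2,m)$-thin.*

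*Proof:* Write $B=B_s(A,h)$ and $W=W_{s,k}(A,h)$. Note that $4\pi kh^{k-1}\le(100h)^k$ when $k\ge\log(1/h)$.

a) On $W$ all the differences $x_1-x_i$ lie in $B-B$. Hence $|W|\le2\pi h^{k-1}$.

b) We have $|B_1(A,h)|\le2h|A|\le\delta h$ and

$$|B_2(A,h)|=2\int_{hA\cap[0,2]}(1-v^2/4)^{-1/2}dv.$$

If $hR'\le1$, this is at most $3h|A|\le\delta h$. If $hR'>1$, it is at most $2\int_0^{h|A|}(v/2)^{-1/2}dv\le6\sqrt{h|A|}\le\delta h$.

The set $B$ is a union of at most $2N$ closed arcs, and $0\notin B$. For a point of $W$, increase $\theta$ until some $\theta-x_i$ reaches the terminal endpoint $z$ of one of these arcs. All the other coordinates then lie in $x_i+z-B$. Summing over $i$ and $z$, we get $|W|\le4\pi kN(\delta h)^{k-1}\le4\pi kh^{k-1}$ for $k\ge m$. ■

Let $\mathcal C=\{\sum_{i\ge1}a_i4^{-i}:a_i\in\{0,1\}\}$, so that $\mathcal C^2$ is a copy of the four-corner Cantor set. We use the following theorem, which comes from the work of Kenyon (1997) and Lagarias and Wang (1996); see Mattila (2015, Chapter 10):

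$$|\mathcal C+t\,\mathcal C|=0\quad\text{for every irrational }t.\tag{5}$$

We transfer it to the chordal distance by linearizing on small cells, a familiar device in fractal geometry (see, for instance, Hochman and Shmerkin, 2012).

**Lemma 4.** *Let $F\subset\,]0,\infty[$ be a finite union of sets $a+r\mathcal C$ with $r>0$, and let $F^\epsilon$ be its closed $\epsilon$-neighbourhood. For every $h_0\in\,]0,1]$,*

$$\sup_{h_0\le h\le1}|B_2(F^\epsilon,h)-B_2(F^\epsilon,h)|\to0,\quad\epsilon\to0.$$

*Proof:* We first fix $h$ and show that $B-B$ is null, where $B=B_2(F,h)$. With $\sigma(u)=2\arcsin(hu/2)$ we have $B=\pm\sigma(F\cap[0,2/h])$, which is a null set. So the differences involving the point $\pi=\sigma(2/h)$ form a null set. Up to sign, the remaining differences are values on $U\cap\mathcal C^2$ of finitely many maps

$$\Phi(z_1,z_2)=\sigma(a+rz_1)\pm\sigma(a'+r'z_2),$$

where $U$ is the open rectangle on which both arguments of $\sigma$ lie in $]0,2/h[$.

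The set $\mathcal C^2$ consists of $4^q$ disjoint translates of $4^{-q}\mathcal C^2$, its cells of level $q$. Let $\mu$ be the product measure that gives each of them mass $4^{-q}$. As $\sigma'$ is positive and strictly increasing, for each $z_1$ the ratio $\partial_2\Phi/\partial_1\Phi$ is rational for only countably many $z_2$. Hence it is irrational $\mu$-almost everywhere in $U$.

Let $D$ be a cell whose convex hull lies in $U$, and let $D_q(z)$ be the cell of level $q$ containing $z$. For large $q$,

$$|\Phi(D)|\le\int_D4^q|\Phi(D_q(z))|\,d\mu(z).$$

The integrand is uniformly bounded, because $\Phi$ is Lipschitz on the convex hull of $D$. By differentiability at $z$, the set $4^q\Phi(D_q(z))$ lies within $o(1)$ of a translate of the compact set $\partial_1\Phi(z)\mathcal C+\partial_2\Phi(z)\mathcal C$. By (5), the integrand therefore tends to zero $\mu$-almost everywhere, and $|\Phi(D)|=0$. Countably many such cells cover $U\cap\mathcal C^2$, so $|B-B|=0$.

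Now let $\epsilon_i\to0$ and $h_i\to h\in[h_0,1]$. Every limit point of a sequence $x_i\in B_2(F^{\epsilon_i},h_i)$ belongs to $B$. Thus the difference set of $B_2(F^{\epsilon_i},h_i)$ eventually lies in any given neighbourhood of the compact null set $B-B$, and its measure tends to zero. Compactness of $[h_0,1]$ completes the proof. ■

The next lemma is the main step. Its set can capture $M$ points for one distance, while its thinness for the other distance does not depend on $M$. For the arc we prescribe digits, in the tradition of the null sets of Erdős and Kakutani (1957) that contain copies of all finite sets. For the chord we use a periodic set, as in the familiar proof that sine waves of high frequency shatter large sets of points.

**Lemma 5.** *Let $s\in\{1,2\}$ and $\eta>0$, and let $M\ge2$, $R\ge4$ and $R'\ge4R$ be integers. There exist a compact set $A\subset[R,R']$ and a continuous function $G:[0,\infty[\to[0,1]$, vanishing outside $A$, with the following properties.*

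*a) $|A|\le\eta$, and $|B_1(A,h)|,|B_2(A,h)|\le\eta h$ for all $h\in\,]0,1]$.*

*b) $A$ is $(s,21M)$-thin and $(3-s,2)$-thin.*

*c) Let $0<h\le1/R'$. For every $(x_1,\ldots,x_M)\in[0,2\pi[^M$ outside a Borel set $\mathcal N_h$ of measure at most $\eta$, there is $t\in[0,1]$ such that*

$$G\big(\rho_s(x_l+ht)/h\big)=1\quad\text{for every }l\text{ with }2R\le x_l/h\le R'-2.$$

*Proof:* Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $[R+1,R'-1]$ and to $0$ outside $[R,R']$. For the indices $l$ in c) and all $t\in[0,1]$, we have $x_l+ht\le1$ and $\rho_s(x_l+ht)/h\in[4R/\pi,R'-1]$. On this interval $\chi=1$.

*The case $s=1$.* Let $d_k(u)=\lfloor2^ku\rfloor\bmod2$ be the $k$th binary digit of $u$. We shall distribute finitely many positions $k\ge1$ among disjoint sets $\Pi_1,\ldots,\Pi_M$, and put

$$E_l=\{u\in[R,R'[\ :d_k(u)=0\text{ for all }k\in\Pi_l\}.$$

Let $m=2M+2$ and $h_0=e^{-m}$. We treat the pairs $l<l'$ one after another. Suppose that the positions $1,\ldots,p$ have been distributed when the pair $(l,l')$ is reached, with $p=0$ at the start. Let $F$ be the union of the sets $a+2^{-p}\mathcal C$ and $a+2^{1-p}\mathcal C$ over $a\in2^{-p}\mathbb Z\cap[R,R'[$. By Lemma 4 there is $q\ge1$ such that $\epsilon=2^{1-p-2q}$ satisfies

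$$|B_2(F^\epsilon,h)-B_2(F^\epsilon,h)|\le h_0/M^2,\qquad h_0\le h\le1.\tag{6}$$

Give the positions $p+1,p+3,\ldots,p+2q-1$ to $\Pi_l$, and the positions $p+2,p+4,\ldots,p+2q$ to $\Pi_{l'}$. Whatever positions are added later, $E_l\cup E_{l'}\subset F^{\epsilon/2}$.

When all pairs have been treated, let $p$ be the last position used. For a large integer $r$, give each $\Pi_l$ exactly $r$ of the next $Mr$ positions, and put $w=2^{-p-Mr}$. Define

$$A_l=\{u\in[R,R']:\operatorname{dist}(u,E_l)\le w\},\qquad A=\bigcup_lA_l,\qquad G(u)=\chi(u)\Big(1-\frac{\operatorname{dist}(u,\bigcup_lE_l)}w\Big)_+.$$

Each $E_l$ is a union of dyadic intervals of length $w$, and $|E_l|\le R'2^{-r}$. So $A$ is a union of at most $N=R'2^{p+Mr}$ compact intervals, and $|A|\le3MR'2^{-r}$. In Lemma 3 b), both $\delta$ and $N\delta^{m-1}$ are $O(2^{-r/2})$ as $r\to\infty$. For large $r$, therefore, a) holds and $A$ is $(1,m)$-thin and $(2,m)$-thin. Note that $m\le21M$.

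We next show that $A$ is $(2,2)$-thin. If $h<h_0$, then $k\ge\log(1/h)$ forces $k\ge m$, and (4) is already known. Let $h\ge h_0$. Any two points of $A$ lie in some $A_l\cup A_{l'}$ with $l<l'$, and this union is contained in the set $F^\epsilon$ of that pair. Summing (6) over the pairs gives $|B_2(A,h)-B_2(A,h)|\le h_0\le h$, so Lemma 3 a) applies.

For c), put $y_l=x_l/h$ and $t=\sum_{k=1}^{p+Mr}t_k2^{-k}$, where the $t_k\in\{0,1\}$ are chosen in decreasing order of $k$. Adding $2^{-k}$ to a number reverses its $k$th digit and leaves all later digits unchanged. Since $k$ belongs to just one $\Pi_l$, we can choose $t_k$ so that $d_k(y_l+t)=0$ for this $l$. Then $y_l+t\in E_l$ for all the indices in c), which holds with $\mathcal N_h=\emptyset$.

*The case $s=2$.* Let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z$. For a large integer $Q$, put $\epsilon=Q^{-1/(10M)}$ and

$$A=\{u\in[R,R']:\langle Qu\rangle\le2\epsilon\},\qquad G(u)=\chi(u)\min\big(1,(2-\langle Qu\rangle/\epsilon)_+\big).$$

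The set $A$ is a union of at most $N=QR'$ intervals, and $|A|\le4\epsilon R'$. With $m=20M+2\le21M$, both $\delta$ and $N\delta^{m-1}$ are $O(\sqrt\epsilon)$ as $Q\to\infty$. So, for large $Q$, a) holds and $A$ is $(2,21M)$-thin. Further, $B_1(A,h)-B_1(A,h)$ lies in the image in $\mathbb T$ of

$$\{hv:|v|\le2R',\ \langle Qv\rangle\le4\epsilon\}.$$

This set has measure at most $32R'\epsilon h\le h$. By Lemma 3 a), $A$ is $(1,2)$-thin.

We prove c) by the second moment method. The periodic triangle function

$$\Lambda(y)=\epsilon^{-1}(1-\langle y\rangle/\epsilon)_+=\sum_{k\in\mathbb Z}\gamma_ke^{2\pi iky}$$

has $\gamma_k\ge0$, $\gamma_0=1$ and $\sum_k\gamma_k=1/\epsilon$. Let $x_1,\ldots,x_M$ be independent and uniform on $[0,4\pi[$, and put

$$H_t(x)=\Lambda\Big(\frac{2Q}h\sin\frac{x+ht}2\Big),\qquad Y=\int_0^1\prod_{l=1}^MH_t(x_l)\,dt.$$

For all real $\xi$ and $y\ne0$ we have $\mathrm E\,e^{iy\sin(x_1/2+\xi)}=J_0(y)$, and this Bessel function satisfies $|J_0(y)|\le|y|^{-1/2}$ (Szegő, 1975, §7.31). For integers $(k,k')\ne(0,0)$ and $t,t'\in[0,1]$, the function $k\sin((x+ht)/2)+k'\sin((x+ht')/2)$ is a sinusoid in $x/2$ with amplitude

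$$|k+k'e^{ih(t'-t)/2}|\ge|\sin(h(t-t')/2)|\ge h|t-t'|/\pi.$$

Expanding $\Lambda$, we obtain

$$|\mathrm EH_t(x_1)-1|\le\epsilon^{-1}Q^{-1/2},\qquad|\mathrm EH_t(x_1)H_{t'}(x_1)-1|\le\epsilon^{-2}(Q|t-t'|)^{-1/2}.$$

Use the second bound when $|t-t'|\ge Q^{-1/2}$, and the bound $H_t\le1/\epsilon$ otherwise. As $\epsilon^{-2}\le\epsilon^{-2M}=Q^{1/5}$, this gives

$$\mathrm EY\ge(1-Q^{-2/5})^M,\qquad\mathrm EY^2\le(1+Q^{-1/20})^M+2Q^{-3/10}.$$

Hence $P(Y>0)\ge(\mathrm EY)^2/\mathrm EY^2\to1$ as $Q\to\infty$, uniformly in $h$. For large $Q$, the set $\mathcal N_h=\{Y=0\}\cap[0,2\pi[^M$ thus has measure at most $\eta$. If $Y>0$, some $t$ satisfies $\langle Q\rho_2(x_l+ht)/h\rangle<\epsilon$ for all $l$, which proves c). ■

## 4 Bias and variance

Our kernels depend on the following data:

- a continuous nonincreasing function $\psi$ on $[0,\infty[$ with $0<\psi(u)\le1/(1+u)$;
- integers $R_1=4$ and $R_{j+1}\ge4R_j$, for $j\ge1$;
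- integers $M_{j,1},M_{j,2}\ge2$, for $j\ge1$.

Let $A_{j,s}$ and $G_{j,s}$ be given by Lemma 5 with $R=R_j$, $R'=R_{j+1}$, $M=M_{j,s}$ and $\eta=\exp(-M_{j,s}R_{j+1})$. Put

$$\varphi_j(u)=\tfrac14\psi(|u|)\big(G_{j,1}(|u|)+G_{j,2}(|u|)\big).$$

By a theorem of Carleman (1927), for continuous functions $\Phi:\mathbb R\to\mathbb R$ and $\omega:\mathbb R\to\,]0,\infty[$ there is an entire function $L$, real on $\mathbb R$, with $|L-\Phi|<\omega$ on $\mathbb R$. We apply it with

$$\omega(t)=\tfrac14e^{-|t|}\psi(\sqrt{|t|}),\qquad\Phi(t)=e^{-|t|}+\omega(t)+\sum_j\varphi_j(\sqrt{|t|}),$$

and obtain

$$K(u):=L(u^2)=K^{(0)}(u)+\sum_{j\ge1}\varphi_j(u),\qquad e^{-u^2}\le K(u)\le e^{-u^2}+\psi(|u|).\tag{7}$$

Here $K^{(0)}$ is even and continuous, with $e^{-u^2}\le K^{(0)}(u)\le2e^{-u^2}$. Each partial sum $K^{(r)}=K^{(0)}+\sum_{j\le r}\varphi_j$ is bounded by a multiple of $e^{-u^2}$, so Lemma 1 applies to it. As before, $\kappa=\int_{\mathbb R}K$.

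**Theorem 1.** *Every kernel (7) has finite moments of all orders and satisfies $c_s(h)\to\kappa$ for $s=1,2$. If $f$ is twice continuously differentiable on $\mathbb T$, then, uniformly in $\theta$,*

$$\mathrm E\big(f_{n,s}(\theta)-f(\theta)\big)^2=O\Big(\frac1{nh}+h^4\Big),\qquad\mathrm E\big(f_{n,1}(\theta)-f_{n,2}(\theta)\big)^2=o\Big(\frac1{nh}+h^4\Big).$$

*Proof:* Write $\varphi_{s,h}(u)=\varphi(\rho_s(hu)/h)\mathbb 1(|u|\le\pi/h)$ for any even $\varphi$. Both $\varphi_j$ and $(\varphi_j)_{s,h}$ are bounded by $1$. By Lemma 5 a), each vanishes outside a subset of $[-2R_{j+1},2R_{j+1}]$ of measure at most $2e^{-R_{j+1}}$. This gives the moments. It also reduces the relation

$$\int_{\mathbb R}(1+u^2)|K_{s,h}(u)-K(u)|\,du\to0\tag{8}$$

to the same relation for each $K^{(r)}$. The latter holds by dominated convergence, since $\rho_s(hu)/h\to|u|$ and $\rho_s(hu)/h\ge2|u|/\pi$ for $|u|\le\pi/h$. In particular, $c_s(h)=\int K_{s,h}\to\kappa$.

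The functions $D_h=K_{1,h}/c_1(h)-K_{2,h}/c_2(h)$ are even and uniformly bounded, and they have integral zero. By (8), $\int(1+u^2)|D_h|\to0$. The mean of $f_{n,1}(\theta)-f_{n,2}(\theta)$ is $\int D_h(u)f(\theta-hu)du$, whose absolute value is at most $\frac12h^2\|f''\|_\infty\int u^2|D_h|$. Its variance is at most $(nh)^{-1}\|f\|_\infty\int D_h^2$. This proves the second estimate. The same computation with $K_{s,h}/c_s(h)$ in place of $D_h$ proves the first. ■

## 5 Global consistency

The next two lemmas bound the uniform error of $f_{n,s}$ from above and below. Both bounds involve the numbers $M_{j,s}$, and neither involves the numbers $M_{j,3-s}$.

**Lemma 6.** *For a kernel (7), $f_{n,s}$ is strongly uniformly consistent if (2) holds and*

$$\Delta_n:=\frac1{nh}\sum_{j:\,R_j\le\pi/h}\frac{M_{j,s}}{R_j}\to0.$$

*Proof:* Let $Z_n(A)=\max_\theta\#\{i\le n:\theta-X_i\in B_s(A,h)\}$. If (4) holds, a union bound over the subsamples of size $k$ gives

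$$P(Z_n(A)\ge k)\le\binom nk(100\|f\|_\infty h)^k\le\Big(\frac{100e\|f\|_\infty nh}k\Big)^k.$$

Both $A_{j,1}$ and $A_{j,2}$ are $(s,21M_{j,s})$-thin. Put $b=100e^2\|f\|_\infty$ and $k=21M_{j,s}+\lceil bnh\rceil$. For large $n$ we have $bnh\ge3\log n\ge\log(1/h)$. For each of these sets, the probability above is then at most $e^{-k}\le n^{-3}$.

Only $O(\log n)$ indices satisfy $R_j\le\pi/h$, and $S_{n,s}\varphi_j=0$ for the others. By the Borel–Cantelli lemma, a.s. for large $n$,

$$Z_n(A_{j,1}),\ Z_n(A_{j,2})\le21M_{j,s}+bnh\quad\text{for all }j.$$

Since $\psi\le1/R_j$ on both sets, it follows that, for every $r$,

$$\|S_{n,s}K-S_{n,s}K^{(r)}\|_\infty\le21\Delta_n+b\sum_{j>r}R_j^{-1}.$$

Apply Lemma 1 to $K^{(r)}$, let $n\to\infty$ and then $r\to\infty$, and use $c_s(h)\to\kappa$. ■

For large $n$, let $j=j_n$ be the index with $R_{j+1}\le1/h<R_{j+2}$, so that $j_n\to\infty$. Put

$$\nu_n=\min(n,M_{j,s}),\qquad\lambda_n=\frac{\nu_n}n\int_{2R_j}^{R_{j+1}-2}\psi(u+1)\,du.\tag{9}$$

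**Lemma 7.** *Along any subsequence on which $nh\lambda_n\to\infty$,*

$$P\big(\|S_{n,s}\varphi_{j_n}\|_\infty\ge\lambda_n/(16\pi)\big)\to1.$$

*Proof:* Let $w$ be the periodic function given on $[0,2\pi[$ by

$$w(x)=\psi(x/h+1)\,\mathbb 1(2R_j\le x/h\le R_{j+1}-2).$$

The average over $\theta$ of $\mathrm Ew(\theta-X_1)$ is $(2\pi)^{-1}\int_{\mathbb T}w$. So there is a deterministic $\theta_n$ for which

$$V=\frac1{nh}\sum_{i\le\nu_n}w(\theta_n-X_i)$$

has $\mathrm EV\ge\lambda_n/(2\pi)$. As $0\le w\le1$, we have $\operatorname{Var}V\le\mathrm EV/(nh)$. Chebyshev's inequality gives $P(V\ge\lambda_n/(4\pi))\to1$.

For $i\le M_{j,s}$, let $x_i\in[0,2\pi[$ represent $\theta_n-X_i$. This vector falls in the exceptional set of Lemma 5 c) with probability at most $(\|f\|_\infty e^{-R_{j+1}})^{M_{j,s}}$, which tends to zero. Outside that set, let $t$ be given by Lemma 5 c). Since $\psi$ is nonincreasing, $\varphi_j(\rho_s(x_i+ht)/h)\ge w(x_i)/4$ for all $i\le M_{j,s}$. Therefore $S_{n,s}\varphi_j(\theta_n+ht)\ge V/4$. ■

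We can now prescribe both thresholds. The kernel depends neither on the density nor on the bandwidth sequence.

**Theorem 2.** *Let $\alpha_1,\alpha_2\ge1$. There is a kernel $K(u)=L(u^2)$ of the form (7), with $L$ entire and $e^{-u^2}\le K(u)\le e^{-u^2}+1/(1+|u|)$, such that for $s=1,2$, every continuous density $f$ on $\mathbb T$ and every deterministic sequence $h\to0$, the following are equivalent:*

*a) $f_{n,s}$ is weakly uniformly consistent;*

*b) $f_{n,s}$ is strongly uniformly consistent;*

*c) $nh/\log n\to\infty$ and $nh^{\alpha_s}\to\infty$.*

*Proof:* Take $\psi(u)=1/(1+u)$, $R_j=4^j$ and $M_{j,s}=\lceil4^{j\alpha_s}\rceil$. Then $\Delta_n=O(\log(1/h)/(nh))$ if $\alpha_s=1$, and $\Delta_n=O(1/(nh^{\alpha_s}))$ if $\alpha_s>1$. So c) implies b) by Lemma 6. Clearly b) implies a).

Assume a). Lemma 2 and Theorem 1 give (2). Suppose that $nh^{\alpha_s}$ is bounded along a subsequence. Since $M_{j_n,s}\ge(16h)^{-\alpha_s}$, the ratio $\nu_n/n$ is bounded away from zero there. The integral in (9) equals $\log(4R_j/(2R_j+2))\ge\log(8/5)$. Hence $\lambda_n\ge16\pi c$ for some $c>0$, and $nh\lambda_n\to\infty$, along the subsequence.

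Choose $r$ with $\|f\|_\infty(\kappa-\int K^{(r)})\le c/2$. For large $n$ we have $K\ge K^{(r)}+\varphi_{j_n}$. Lemmas 1 and 7 show that, with probability tending to one along the subsequence,

$$\sup_\theta\big(S_{n,s}K(\theta)-\kappa f(\theta)\big)\ge c/4.$$

As $c_s(h)\to\kappa$, this contradicts a). ■

Condition c) reduces to (2) when $\alpha_s=1$, and to $nh^{\alpha_s}\to\infty$ when $\alpha_s>1$. The choice $(\alpha_1,\alpha_2)=(2,1)$ gives the example announced in Section 1: the exact condition is (1) for the PR-type estimator and (2) for the standard one. The choice $(1,2)$ reverses their roles.

By Section 2, no such separation occurs for a continuous positive kernel with an integrable monotone majorant. Our last result shows that this tail condition is sharp. Under any non-integrable majorant, either estimator can be made to diverge while the other retains the classical threshold.

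**Theorem 3.** *Let $\psi$ be positive, continuous and nonincreasing on $[0,\infty[$, with $\int_0^\infty\psi=\infty$. Let $\bar h_n\to0$ be a positive sequence, and let $s\in\{1,2\}$. There is a kernel of the form (7), with $e^{-u^2}\le K(u)\le e^{-u^2}+\psi(|u|)$, such that for every continuous density $f$ on $\mathbb T$ and every deterministic sequence $h\to0$:*

*a) $\|f_{n,s}\|_\infty\to\infty$ in probability whenever $h_n\le\bar h_n$ for all large $n$;*

*b) $f_{n,3-s}$ is weakly, or strongly, uniformly consistent if and only if (2) holds.*

*Proof:* Replace $\psi(u)$ by $\min(\psi(u),1/(1+u))$, which is still non-integrable by Cauchy's condensation test. Choose $R_{j+1}\ge4R_j$ so large that the integral in (9) is at least $j$. Take $M_{j,3-s}=2$, and let $M_{j,s}\ge2$ exceed all the finitely many $n$ with $\bar h_n>1/R_{j+2}$. Part b) follows from Lemmas 2 and 6.

If $h_n\le\bar h_n$, then $n\le M_{j_n,s}$, and so $\lambda_n\ge j_n\to\infty$. Along the indices with $nh\ge\lambda_n^{-1/2}$, Lemma 7 gives $\|S_{n,s}K\|_\infty\to\infty$ in probability. For the remaining indices, $S_{n,s}K(X_1)\ge1/(nh)>\lambda_n^{1/2}$. Since $c_s(h)\to\kappa$, part a) follows. ■

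For example, take $s=1$, $\psi(u)=1/((u+2)\log(u+2))$ and $\bar h_n=1/\log(n+2)$. The kernel then satisfies $uK(u)\to0$, the tail condition in Theorems 1 and 2 of Tenreiro (2024). Let $h=n^{-1/5}$ and let $f$ be twice continuously differentiable. Both estimators have mean squared error $O(n^{-4/5})$ at every point, and their mean squared difference is $o(n^{-4/5})$. Yet the standard estimator converges uniformly almost surely, while the maximum of the PR-type estimator tends to infinity in probability. In particular, bounded variation cannot be replaced in Theorem 3 of Tenreiro (2024) by positivity, analyticity, finite moments and $uK(u)\to0$, even taken together.

All the kernels of Theorems 2 and 3 have unbounded variation. Indeed, $\varphi_j(i)\ge\psi(i)/4$ at every integer $i\in\,]R_j,R_{j+1}[$, whereas $\varphi_j$ vanishes somewhere in $[i,i+1]$ by Lemma 5 a). The sum of $\psi(i)$ over these integers is infinite, and $K^{(0)}(u)\le2e^{-u^2}$.

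## 6 Conclusion

The agreement in mean square between the standard and the PR-type estimators does not extend to uniform consistency. For positive real-analytic kernels of unbounded variation, the two critical bandwidth exponents can be any pair of numbers in $[1,\infty[$. In particular, $nh^2\to\infty$ can be the exact condition for the PR-type estimator when $nh/\log n\to\infty$ is enough for the standard one. A uniform consistency theorem can therefore be transferred from one estimator to the other only under a further assumption on the kernel. For continuous positive kernels an integrable monotone majorant is such an assumption, and its integrability cannot be relaxed.

## References

Bai, Z.D., Rao, C.R., Zhao, L.C. (1988). Kernel estimators of density function of directional data. *J. Multivariate Anal.* 27, 24–39.

Bertrand-Retali, M. (1978). Convergence uniforme d'un estimateur de la densité par la méthode du noyau. *Rev. Roumaine Math. Pures Appl.* 23, 361–385.

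Carleman, T. (1927). Sur un théorème de Weierstrass. *Ark. Mat. Astron. Fys.* 20B, 1–5.

Devroye, L., Wagner, T.J. (1980). The strong uniform consistency of kernel density estimates. In *Multivariate Analysis V*, Krishnaiah, P.R. (Ed.), North-Holland, 59–77.

Einmahl, U., Mason, D.M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* 33, 1380–1403.

Erdős, P., Kakutani, S. (1957). On a perfect set. *Colloq. Math.* 4, 195–196.

Hall, P., Watson, G.S., Cabrera, J. (1987). Kernel density estimation with spherical data. *Biometrika* 74, 751–762.

Henry, G., Rodriguez, D. (2009). Kernel density estimation on Riemannian manifolds: asymptotic results. *J. Math. Imaging Vision* 34, 235–239.

Hochman, M., Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. *Ann. of Math.* 175, 1001–1059.

Joag-Dev, K., Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11, 286–295.

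Kenyon, R. (1997). Projecting the one-dimensional Sierpinski gasket. *Israel J. Math.* 97, 221–238.

Lagarias, J.C., Wang, Y. (1996). Tiling the line with translates of one tile. *Invent. Math.* 124, 341–365.

Mattila, P. (2015). *Fourier analysis and Hausdorff dimension.* Cambridge: Cambridge University Press.

Szegő, G. (1975). *Orthogonal polynomials*, 4th edition. Providence: American Mathematical Society.

Tenreiro, C. (2022). Kernel density estimation for circular data: a Fourier series-based plug-in approach for bandwidth selection. *J. Nonparametr. Stat.* 34, 377–406.

Tenreiro, C. (2023). A Parzen–Rosenblatt type density estimator for circular data: exact and asymptotic optimal bandwidths. *Comm. Statist. Theory Methods*, doi: 10.1080/03610926.2023.2264996.

Tenreiro, C. (2024). A note on a Parzen–Rosenblatt type density estimator for circular data. Manuscript dated 27 May 2024, University of Coimbra.

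Wu, H.-T., Wu, N. (2020). Strong uniform consistency with rates for kernel density estimators with general kernels on manifolds. arXiv:2007.06408.
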